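# The Secure Capacity of Quantum Key Distribution Networks with a Bounded Number of Curious Nodes, to Within a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secure communication in Quantum Key Distribution (QKD) networks whose relays cannot all be trusted. A passive adversary hears all classical communication and reads the memory of up to $z$ nodes of unknown identity. The traffic is any mixture of unicast sessions, broadcast sessions, and multicast sessions among incorruptible nodes. We prove that secret sharing over disjoint paths achieves the information-theoretic capacity region to within a factor $O((z+1)^6\log^2k)$, where $k$ is the number of unicast and multicast users. The factor does not depend on the topology, the number of relays, or the key rates. The comparison is with all classical protocols, including nonlinear ones with unlimited interactive public discussion. On some networks this routing scheme loses a factor $\Omega((z+1)\log k)$. The proof rests on a new converse indexed by tree decompositions. This converse also gives the exact region for non-broadcast traffic on a ring in which any one node may be curious, where bounds that treat each coalition separately are off by a factor linear in the size of the ring. Finally, when the classical links are at least as fast as key generation, an online polynomial-time extension of the Tandem Queue Decomposition policy attains the same approximation.

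**Index Terms.** Quantum Key Distribution, untrusted relays, secret key capacity, throughput-optimal routing.

## I. Introduction

Quantum key distribution supplies the two ends of a link with a shared secret key. Its range is limited, so distant users communicate through relays that decrypt and re-encrypt their traffic. Akhtar, Krishnakumar, Vishnu and Sinha [1] found the throughput region of such hop-by-hop routing and gave an online policy, *Tandem Queue Decomposition* (TQD), that achieves it. Their guarantee requires every relay to be trusted, and their paper ends with the problem of going beyond that assumption.

The standard remedy is to split a packet into $z+1$ random shares and send them along disjoint paths, so that no $z$ relays learn anything. This can be very expensive, because two nearby users may have to send a share around the whole network. The nodes could instead code across sessions, reuse randomness, and discuss their keys in public. The basic question is how much such protocols can gain. We show that, for fixed $z$ and the traffic specified below, the gain is at most polylogarithmic in the number of users.

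*Related work:* Secret sharing over disjoint paths was developed by Dolev et al. [2] and applied to QKD networks in [3]. Zhou et al. [4] determine which sets of corrupted relays can be tolerated at a positive rate. Keys on links together with a public channel form the pairwise independent network model of [5]. Csiszár and Narayan [6] found the capacity for a single key when the compromised nodes are *known*. Xu, Ding and Dai [7] found it for two users and one layer of non-colluding relays. The papers [8], [9] show that protocols with public discussion can outperform secure network coding, so converses for network coding do not suffice here.

When all nodes are trusted, the cut-set bound and the flow–cut theorem place routing within $O(\log k)$ of capacity for multiple unicasts (see [10]). Cao [11] recently showed that coding can gain a factor of this order. With one unknown curious node the cut-set approach fails by a linear factor, as Section III-B shows. We know of no earlier polylogarithmic approximation for general networks in that case.

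Our argument also needs a duality between multiroute flows and cuts. The published results that we know treat two or three routes [12]–[14], a single source [15], or uniform weights or a relaxed number of routes [16], [17]. The Appendix proves the version required here.

*Our contributions:*

1. We prove a converse for arbitrary sessions that adds up the secrecy requirements against many different coalitions (Theorem 2). It is exact for non-broadcast traffic on rings in which any one node may be curious (Theorem 3).
2. For unicast, broadcast, and multicast among incorruptible nodes, this converse is within $O((z+1)^6\log^2k)$ of routing on every network (Theorem 1). A factor $\Omega((z+1)\log k)$ is necessary (Proposition 1).
3. We extend TQD so that it achieves the routing region online (Theorem 4). When keys are the bottleneck, it therefore has the same guarantee against all protocols.

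Section II sets up the model, and Section III gives the capacity results. Section IV describes the policy, whose stability is proved in Section V. Section VI concludes. The converse part of Theorem 1 is completed in the Appendix.

## II. System Model and Problem Formulation

### A. Network Model

The network is an undirected graph $G=(V,E)$ with $n$ nodes, and time is slotted. In slot $t$, link $e$ generates $K_e(t)$ units of key. These counts are public, bounded, and i.i.d. over slots, with mean $\eta_e>0$. One unit encrypts one packet by one-time pad, and entropy is measured in these units. The classical link $e$ carries a total of $\gamma_e$ packets per slot, where $\gamma_e$ is a positive integer. We write $\eta(F)=\sum_{e\in F}\eta_e$.

### B. Adversary Model

A set $U\subseteq V$ of nodes is *exposed*, and the other nodes are *protected*. The case $U=V$ is allowed. A *coalition* is a set $Z\subseteq U$ with $|Z|\le z$, possibly empty. Its nodes follow the protocol but reveal everything they hold to an eavesdropper who hears all classical communication. Throughout, $h=z+1$.

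### C. Data Traffic Model

There are finitely many traffic classes. Class $c$ has a set $D_c$ of at least two *members*. One member is the source, and the others are destinations. Arrivals are bounded and i.i.d. over slots, with mean $\lambda_c$. A class is

- *unicast* if $|D_c|=2$ (its members may be exposed),
- *broadcast* if $D_c=V$, and
- *protected multicast* if $D_c\cap U=\emptyset$.

A *user* is a member of a non-broadcast class. Let $k\ge2$ bound the number of users.

### D. Protocol Space

Consider a block of $N$ slots. The ends of link $e$ share a uniform key of size $N\eta_e+o(N)$. The source of class $c$ holds a uniform message $M_c$ of size $N\lambda_c+o(N)$. Every node also has private randomness. These variables are finite-valued and mutually independent. Let $O_v$ be everything initially held by $v$, and let $O_S=(O_v)_{v\in S}$.

A *protocol* is a finite sequence of public announcements, made by the nodes in turn. Each is an arbitrary function of the speaker's $O_v$ and the earlier announcements. Their number and length are unrestricted, and in particular are not limited by $\gamma$. Let $T$ be the transcript.

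**Definition 1 (Securely Achievable Rates).** A vector $\lambda$ is securely achievable if there are protocols such that, as $N\to\infty$, every $v\in D_c$ recovers $M_c$ from $(O_v,T)$ with vanishing error probability, and every coalition $Z$ satisfies
$$I\big((M_c:D_c\cap Z=\emptyset)\,;\,O_Z,T\big)=o(N).\tag{1}$$

**Definition 2 (Secure Capacity Region).** The secure capacity region $\Lambda^*$ is the closure of the set of securely achievable vectors.

As in [1], an online policy *supports* $\lambda$ if, almost surely, it delivers each class $c$ to all its destinations at long-run rate $\lambda_c$.

## III. Characterization of the Secure Capacity Region

Fix a class $c$ and put $U_c=U\setminus D_c$. A *bundle* between two members is either

- a single path that avoids $U_c$, or
- a list of $h$ paths, no two of which share a node of $U_c$.

A *route* $\rho$ is a spanning tree of the complete graph on $D_c$, together with a bundle for each tree edge. Let $a_e(\rho)$ be the number of its paths that use link $e$.

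**Definition 3 (Routing Region).** The region $\Lambda_R(\eta)$ consists of the vectors $\lambda$ for which there are $x_{c,\rho}\ge0$, indexed by the routes of each class, with
$$\sum_\rho x_{c,\rho}=\lambda_c\quad\forall c,\qquad\sum_{c,\rho}x_{c,\rho}\,a_e(\rho)\le\eta_e\quad\forall e.$$

**Theorem 1 (Characterization of the Secure Capacity Region).** *Suppose that every class is unicast, broadcast, or protected multicast. Let*
$$\beta=257\,h^4\lceil\log_2(2k)\rceil^2,\qquad\alpha=1+(1+3h^2)\beta.$$

1. **[Converse]** *$\Lambda^*\subseteq\alpha\,\Lambda_R(\eta)$. If all users are protected, $\alpha$ may be replaced by $1+\beta$.*
2. **[Achievability]** *$\Lambda_R(\eta)\subseteq\Lambda^*$. Moreover, if $\gamma_e\ge\eta_e$ for all $e$, Algorithm 1 supports, with perfect secrecy, every $\lambda$ such that $(1+\epsilon)\lambda\in\Lambda_R(\eta)$ for some $\epsilon>0$.*

Achievability is proved in Sections IV and V. The information-theoretic part of the converse comes next.

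### A. The Tree Bound

A *coalition tree* is a tree whose vertices are labelled by *bags* $B_1,\dots,B_r\subseteq V$, with two properties:

- For each $v\in V$, the bags containing $v$ form a nonempty subtree.
- The intersection of two adjacent bags, called the *adhesion* of that tree edge, is a coalition.

For $S\subseteq V$, let $\nu(S)$ be the number of components of the union of the subtrees of the nodes in $S$. This union is a forest, so
$$\nu(S)=\#\{\text{bags meeting }S\}-\#\{\text{tree edges whose adhesion meets }S\}.\tag{2}$$
A link $e$, viewed as a pair of nodes, has $\nu(e)=1$ if it lies in a bag and $\nu(e)=2$ otherwise.

**Theorem 2 (Tree Bound).** *For arbitrary member sets, every $\lambda\in\Lambda^*$ and every coalition tree satisfy*
$$\sum_c\big(\nu(D_c)-1\big)\lambda_c\ \le\ \sum_{e\in E}\big(\nu(e)-1\big)\eta_e.\tag{3}$$

With two bags this is the cut-set bound for one coalition, in the manner of [18], [19]. With empty adhesions it is the partition bound [5], [6]. Like the secrecy monotones of [20], the proof uses a quantity that public discussion cannot increase. The new feature is that each tree edge may carry a different coalition.

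*Proof.* Number the bags so that each $B_j$ with $j\ge2$ has exactly one earlier neighbour, and let $Z_j$ be the adhesion between them. Write $B_{<j}=\bigcup_{i<j}B_i$. For a partial transcript $T$, define
$$\Psi(T)=\sum_{j\ge1}H(O_{B_j}\mid T)-\sum_{j\ge2}H(O_{Z_j}\mid T)-H(O_V\mid T).$$

*Initial value.* By independence and (2), an initial variable held by exactly the nodes of $S$ contributes $\nu(S)-1$ times its entropy. Variables held by one node contribute nothing. Hence
$$\Psi(\emptyset)=N\sum_e(\nu(e)-1)\eta_e+o(N).$$

*Monotonicity.* Suppose that $v$ announces $m$, and put $g(S)=I(m;O_S\mid T)$. Then
$$\Psi(T)-\Psi(T,m)=\sum_{j\ge1}g(B_j)-\sum_{j\ge2}g(Z_j)-g(V).$$
Root the tree at a bag containing $v$. Since $m$ is a function of $(O_v,T)$, the term of this bag equals $H(m\mid T)=g(V)$. Pair every other bag with the adhesion towards the root. The bag contains that adhesion and $g$ is monotone, so the whole expression is nonnegative.

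*Final value.* Since $Z_j\subseteq B_j\cap B_{<j}$, the chain rule gives
$$\Psi(T)=\sum_{j\ge2}I(O_{B_j};O_{B_{<j}}\mid O_{Z_j},T).$$
Let $\mathcal I_j$ be the set of classes that have members in $B_j$ and in $B_{<j}$ but none in $Z_j$. Write $M=(M_c:c\in\mathcal I_j)$. The $j$th term is at least
$$H(M\mid O_{Z_j},T)-H(M\mid O_{B_j},T)-H(M\mid O_{B_{<j}},T).$$
By (1) and Fano's inequality, this equals $N\sum_{c\in\mathcal I_j}\lambda_c-o(N)$.

Each of the $\nu(D_c)$ components belonging to $D_c$ has a first bag $B_j$. For every such bag except the earliest, $c\in\mathcal I_j$. Therefore
$$\Psi(T)\ge N\sum_c(\nu(D_c)-1)\lambda_c-o(N).$$
Comparing with $\Psi(\emptyset)$ proves (3). ∎

### B. The Exact Capacity Region of a Ring

**Theorem 3.** *Let $G$ be a cycle, $U=V$ and $z=1$. Let the member sets be proper subsets of $V$, and let $D_c$ consist of $r_c$ maximal arcs of consecutive nodes. Then $\Lambda^*=\Lambda_R(\eta)$, and this region is the set of $\lambda\ge0$ with*
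$$\sum_c\big(r_c-1+\mathbf 1\{e\subseteq D_c\}\big)\lambda_c\le\eta_e\qquad\forall e\in E.\tag{4}$$

*Proof.* Take the links of the path $G-e$, in order, as bags. The adhesions are single nodes. Here $\nu(D_c)$ is the number of runs of members along this path, namely $r_c+\mathbf 1\{e\subseteq D_c\}$. So (3) gives (4).

Conversely, use the direct links inside each arc. Join the arcs by $r_c-1$ bundles, each consisting of the two ways around the ring. This route has exactly the loads in (4). ∎

*A counterexample:* One might hope to approximate $\Lambda^*$ by computing the capacity region against each coalition separately and intersecting the results. Take a ring with $n\ge5$, unit key rates, and the $n$ classes $\{i,i+2\}$.

If the curious node is known, a common rate $1/3$ is achievable. The one class that straddles that node goes the long way round, and all other classes use two hops. If the curious node is unknown, (4) shows that the best common rate is exactly $1/n$. Thus every bound that treats one coalition at a time is off by a factor of at least $n/3$.

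### C. A Logarithmic Factor Is Necessary

**Proposition 1.** *For every $z\ge0$ and all sufficiently large even $k$, there is a unicast instance with $U=V$ and $k$ users in which $\Lambda^*\subseteq\alpha'\Lambda_R(\eta)$ requires $\alpha'=\Omega(h\log k)$.*

*Proof.* We use [11, Theorem 2.1]. For all large $r$, it gives an undirected unit-capacity graph $G_0$ with $r$ unicast pairs on distinct terminals. Zero-error linear codes over $\mathbb F_{4096}$ approach common rate $1$ on $G_0$, while fractional routing achieves at most $A/\log r$, for an absolute constant $A$.

Put $r=k/2$ and take $2h$ disjoint copies of $G_0$. For each terminal, add a new user joined to its $2h$ copies. The sessions run between the new users, and all key rates are $1$.

Each source uses ramp secret sharing over a large extension of $\mathbb F_{4096}$. It evaluates, at $2h$ points, a polynomial whose $h$ lowest coefficients are random and whose next $h$ coefficients are message symbols. Any $h$ shares are independent of the message. The $j$th shares are carried by the code in copy $j$, with a one-time pad on every transmission. A coalition meets at most $z$ copies. From the other copies it learns only shares of its own sessions. So the common rate $h$ lies in $\Lambda^*$.

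Every bundle in this network has $h$ paths, and these project to walks in $G_0$. Routing at common rate $\lambda$ therefore gives a flow of value $h\lambda$ per pair in $G_0$, with load at most $2h$ per link. Hence $\lambda\le2A/\log r$. ∎

## IV. Designing a Secure Routing Policy

### A. Sending a Packet along a Route

Direct the tree of the route away from the source. On each tree edge, the informed member draws fresh uniform shares, one per path of the bundle, subject to their XOR being the packet. Each share travels along its path with a fresh one-time pad on every link. The receiving member XORs the shares. In total, this uses $a_e(\rho)$ key units and $a_e(\rho)$ transmissions on link $e$.

Fix a coalition $Z$. Ciphertexts on links with no end in $Z$ are uniform and independent of the packets and of everything else that $Z$ sees. If $Z\cap D_c=\emptyset$, then $Z\subseteq U_c$, so $Z$ misses at least one path in every bundle of class $c$. The shares that it sees from these bundles are independent and uniform, whatever the packets are.

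Thus (1) holds with zero leakage, provided that control decisions do not depend on the contents of packets, shares or keys. This proves $\Lambda_R(\eta)\subseteq\Lambda^*$ for arbitrary member sets.

### B. The Virtual Queueing Process

The queueing architecture is that of TQD [1], which builds on Universal Max-Weight [21]. Each link has an encryption server with service $K_e(t)$ and a transmission server with service $\gamma_e$. A route is executed as a fixed sequence of at most $\Gamma=2hn^2$ encryptions and transmissions, one after another. An operation becomes eligible in the slot after its predecessor is served or, for the first operation, after the packet arrives. Each link also has two counters $\tilde X_e$ and $\tilde Y_e$, initially zero.

> **Algorithm 1: TQD with bundles, at slot $t$**
>
> 1. **(Weights)** Give link $e$ the weight $w_e=\tilde X_e(t)+\tilde Y_e(t)$.
> 2. **(Routes)** Assign each new packet a route of its class that minimizes $\sum_ew_ea_e(\rho)$. Let $A_e(t)$ be the sum of $a_e(\rho)$ over these packets.
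> 3. **(Service)** At every server, serve first the eligible operations that have the smallest index in their own sequences.
> 4. **(Counters)** Set $\tilde X_e(t+1)=(\tilde X_e(t)+A_e(t)-K_e(t))^+$ and $\tilde Y_e(t+1)=(\tilde Y_e(t)+A_e(t)-\gamma_e)^+$.

Step 2 takes polynomial time. The cheapest bundle between two members is either a shortest path avoiding $U_c$, or a minimum-cost flow of value $h$ with unit capacities on the nodes of $U_c$. The cheapest route is a minimum spanning tree for these costs. The policy needs neither $\lambda$ nor $\eta$.

## V. Stability Properties of the Policy

**Theorem 4.** *Let $\omega_e=\min(\eta_e,\gamma_e)$. For arbitrary member sets, Algorithm 1 supports every $\lambda$ such that $(1+\epsilon)\lambda\in\Lambda_R(\omega)$ for some $\epsilon>0$.*

The proof follows the drift argument of [1], [21] and the nearest-to-origin argument of [22].

### A. Stability of the Virtual Queues

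By hypothesis, some randomized choice of routes puts expected load at most $\omega_e-\delta$ on every link, where $\delta>0$. Step 2 makes $\sum_ew_eA_e(t)$ no larger than under that choice. Put $\tilde Q(t)=\sum_e(\tilde X_e(t)+\tilde Y_e(t))$. Squaring the recursions in Step 4 shows that the conditional drift of $\sum_e(\tilde X_e^2+\tilde Y_e^2)$ is at most $O(1)-2\delta\tilde Q(t)$. Summing over slots gives
$$\sum_{t\le\tau}\mathbb E\,\tilde Q(t)=O(\tau).$$

Let $Q^*(\tau)=\max_{t\le\tau}\tilde Q(t)$ and fix $\xi>0$. The increments of $\tilde Q$ are bounded, so $Q^*(\tau)\ge\xi\tau$ forces $\sum_{t\le\tau}\tilde Q(t)=\Omega(\tau^2)$. By Markov's inequality, this has probability $O(1/\tau)$. The Borel–Cantelli lemma along $\tau=2^j$, with the monotonicity of $Q^*$, gives $Q^*(\tau)=o(\tau)$ almost surely.

### B. Stability of the Physical Queues

By Step 4, the work assigned to a server in any interval of slots before $\tau$ exceeds the service offered in that interval by at most $Q^*(\tau)$. Let $S_{\max}$ bound the service of any server in one slot. Let $Q_i$ be the largest number of packets, at the start of any slot up to $\tau$, that are waiting for an operation of index at most $i$. Thus $Q_0=0$.

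Fix a server and a slot $t\le\tau$. Let $t_0\le t$ be the last slot at whose start fewer than $S_{\max}$ operations of index at most $i$ were waiting there. In the slots strictly between $t_0$ and $t$, all service went to such operations. Those that joined after the start of $t_0$ belong either to packets arriving in $[t_0,t)$, or to one of at most $Q_{i-1}$ earlier packets. So at most $2S_{\max}+Q^*(\tau)+\Gamma Q_{i-1}$ of them are waiting at $t$. Summing over the servers,
$$Q_i\le2|E|\big(2S_{\max}+Q^*(\tau)+\Gamma Q_{i-1}\big).$$
By induction, $Q_\Gamma=o(\tau)$ almost surely. Thus all but $o(\tau)$ of the packets arriving before $\tau$ have been delivered. The strong law of large numbers completes the proof of Theorem 4, and with it the achievability part of Theorem 1. ∎

## VI. Conclusion

For a fixed number of curious nodes, and for unicast, broadcast and protected multicast traffic, the worst-case gain of arbitrary protocols over disjoint-path routing lies between $\Omega(\log k)$ and $O(\log^2k)$. When keys are the bottleneck, an online policy attains the routing region.

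Several questions remain. The correct powers of $\log k$ and $z$ are not determined, and the constants have not been optimized. Theorems 2 and 4 apply to multicast groups with exposed members, but we have not shown that they are close to each other for such groups on general graphs. We have also not treated active adversaries, or optimality among all protocols when the classical links are the bottleneck.

## Appendix

Fix link lengths $\ell_e>0$. The *volume* of a link set $F$ is $\mu(F)=\sum_{e\in F}\eta_e\ell_e$, and $\mu_0=\mu(E)$. We will show that users joined only by long bundles can be separated by deleting links of small total key rate, and then apply the tree bound.

In Parts A–D, fix a set $W\subseteq U$. For $s,t\notin W$, let $d_W(s,t)$ be the least total length of $h$ paths from $s$ to $t$ in $G$, no two of which share a node of $W$. Paths may be repeated, and $d_W(s,t)=\infty$ if no such paths exist.

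A *cut* of a graph is a pair $q=(L,R)$ of node sets that together cover all its nodes, with $L\cap R\subseteq W$. Its *order* is $|q|=|L\cap R|$. Its *crossing set* $C_q$ consists of the links between $L\setminus R$ and $R\setminus L$. It is an $s$–$t$ cut if $s\in L$ and $t\in R$. It is a *separation* if $C_q=\emptyset$.

Nodes $s,t\notin W$ are *separable* if there is an $s$–$t$ separation of order at most $z$. By Menger's theorem, they are separable in $G$ exactly when $d_W(s,t)=\infty$. A node outside $W$ lies on exactly one side of each cut, so inseparability is an equivalence relation.

### A. From Separations to a Coalition Tree

**Lemma 1.** *Every spanning subgraph $H$ of $G$ has a coalition tree with adhesions in $W$, such that every link of $H$ lies in a bag and no bag contains two nodes that are separable in $H$.*

*Proof.* Call the following node sets *atoms*: each component of $H-W$ together with its neighbours, each link of $H$ inside $W$, and each singleton in $W$. Every link of $H$ lies in an atom, and a node outside $W$ lies in exactly one atom.

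For a family $\mathcal A$ of atoms, let $f(\mathcal A)$ count the nodes that lie both in an atom of $\mathcal A$ and in an atom outside $\mathcal A$. This is a hypergraph cut function, so it is symmetric and submodular. The Gomory–Hu theorem for such functions [23] gives a tree on the atoms with the following property. For any two atoms, removing some edge of the tree path between them yields a bipartition that minimizes $f$ among all bipartitions separating them.

Put each node $v$ in the bags of the smallest subtree that contains all atoms containing $v$. The adhesion of a tree edge then lies in $W$, and its size is the value of $f$ on that edge's bipartition. Contract the tree edges whose adhesion has more than $z$ nodes, merging their bags. The result is a coalition tree.

Suppose that $(L,R)$ is an $s$–$t$ separation of order at most $z$. Every atom lies within $L$ or within $R$. The family of atoms within $L$ has $f\le z$, and it contains the atom of $s$ but not that of $t$. So an edge between these two atoms survives the contraction. ∎

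### B. Nested Minimal Cuts

Let $H$ be a spanning subgraph of $G$ in which $s,t\notin W$ are inseparable. A *packing* gives weights $y_q\ge0$ to the $s$–$t$ cuts of $H$ so that $\sum_{q:e\in C_q}y_q\le\ell_e$ for every link. Its *value* is $\sum_q(h-|q|)y_q$.

By linear programming duality, the largest value equals
$$\min\Big\{\sum_e\ell_ex_e:\ x\ge0,\ \ x(C_q)+|q|\ge h\ \text{ for all }q\Big\}.$$
By the max-flow min-cut theorem, the constraints say that $h$ units can flow from $s$ to $t$ with link capacities $x$ and unit capacities on the nodes of $W$. Minimum-cost flows can be taken integral. Hence
$$\text{the largest value of a packing is at least }d_W(s,t),\text{ with equality if }H=G.\tag{5}$$

**Lemma 2.** *There is a packing with positive weights $y_1,\dots,y_r$ on cuts $q_i=(L_i,R_i)$ of order at most $z$ such that:*

(a) *$\sum_iy_i\ge d_W(s,t)/h$;*

(b) *$L_1\subseteq\dots\subseteq L_r$ and $R_1\supseteq\dots\supseteq R_r$;*

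(c) *no $s$–$t$ cut of order at most $|q_i|$ has a crossing set properly contained in $C_{q_i}$.*

*Proof.* Among the packings of value at least $d_W(s,t)$, take one that minimizes $\sum_qy_q\eta(C_q)$. Let $a_v$ be the total weight of the cuts with $v\notin L$, and let $b_v\ge a_v$ be that of the cuts with $v\in R$. For $0<u\le\sum_qy_q$, set
$$L_u=\{v:a_v<u\},\qquad R_u=\{v:b_v\ge u\}.$$
These are nested $s$–$t$ cuts, since $a_v=b_v$ for $v\notin W$. Weight each by the measure of the set of $u$ that produce it.

A node $v$ lies on both sides with total weight $b_v-a_v$, as it did before, so the value is unchanged. For a link $vw$, the new cuts with $v\notin R$ and $w\notin L$ have weight $(a_w-b_v)^+$. This is at most the weight of such cuts in the original packing. No link load increases, so the new packing is also a minimizer.

Discard the cuts of order at least $h$, which does not lower the value. Now (a) and (b) hold. If (c) failed, replacing $q_i$ would lower the objective without lowering the value. ∎

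### C. Counting Changes of Connectivity

Let $P$ be a subgraph with a distinguished set $Y\subseteq W$ of its nodes, called its *boundary*. For $A,B\subseteq Y$, let $\kappa_P(A,B)$ be the least order of a separation $(L,R)$ of $P$ with $A\subseteq L$ and $B\subseteq R$. Taking one side to be all of $P$ shows that $\kappa_P(A,B)\le\min(|A|,|B|)$.

The next lemma uses the matrix representation of disjoint paths [24], which was applied to cut problems in [25].

**Lemma 3.** *One can assign to $(P,Y)$ an integer $\dim P\in[0,|Y|^2]$ that does not increase when links are deleted, and that strictly decreases whenever the deletion lowers some $\kappa_P(A,B)$.*

*Proof.* Form $\hat P$ by replacing each node outside $W$ with $|Y|+1$ copies, where copies of adjacent nodes are adjacent. A smallest set meeting all $A$–$B$ paths in $\hat P$ has at most $|Y|$ elements. It therefore misses some copy of every replaced node, so its part in $W$ already meets all $A$–$B$ paths. By Menger's theorem, $\kappa_P(A,B)$ is the maximum number of node-disjoint $A$–$B$ paths in $\hat P$, with one-node paths allowed.

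Consider the invertible complex matrices $\mathsf M$, indexed by the nodes of $\hat P$, whose off-diagonal entries vanish at non-adjacent pairs. They form a nonempty Zariski-open subset of a linear space. Hence the Zariski closure $\mathcal X_P$ of their images under $\mathsf M\mapsto\mathsf M^{-1}[Y,Y]$ is an irreducible variety. Let $\dim P$ be its dimension. If $P'$ arises from $P$ by deleting links, then $\mathcal X_{P'}\subseteq\mathcal X_P$.

For $A',B'\subseteq Y$ of equal size, Jacobi's identity gives
$$\det\big(\mathsf M^{-1}[A',B']\big)=\pm\det\big(\mathsf M[\overline{B'},\overline{A'}]\big)\big/\det\mathsf M,$$
where bars denote complements in $\hat P$. The numerator is a nonzero polynomial exactly when some bijection $\overline{B'}\to\overline{A'}$ maps every node to itself or to a neighbour.

Such a bijection exists exactly when there are $|A'|$ disjoint paths from $A'$ to $B'$. Given the paths, map each path node to its successor and fix the other nodes. Given the bijection, iterate it from each node of $A'$ until it reaches $B'$.

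So if $\kappa_{P'}(A,B)<\kappa_P(A,B)$, some minor vanishes on $\mathcal X_{P'}$ but not on $\mathcal X_P$. A proper closed subset of an irreducible variety has smaller dimension. ∎

### D. Separating Distant Users at Every Scale

**Proposition 2.** *Let $S\subseteq V\setminus W$ with $|S|\le k$. There are link sets $F_\theta$, for $\theta>0$, such that all $s,t\in S$ with $d_W(s,t)\ge\theta$ are separable in $G-F_\theta$, and*
$$\int_0^\infty\eta(F_\theta)\,d\theta\le\beta\mu_0.$$

*Proof.* Start with $H=G$. While $S$ contains a pair of distinct nodes inseparable in $H$, take such a pair $s,t$ with the largest $\Delta=d_W(s,t)$. Apply Lemma 2, write $C_i=C_{q_i}$, and delete one of the sets $C_i$, chosen as described below. Call $\Delta\,\eta(C_i)$ the *price* of $C_i$.

Each step splits an equivalence class of $S$, so there are fewer than $k$ steps. The successive values of $\Delta$ do not increase. Let $F_\theta$ consist of the links deleted in steps with $\Delta\ge\theta$. These sets have the required separation property, and the integral equals the total price. It remains to make the choices and bound that total.

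*Price ranges.* If some $C_i$ has price at most $h\mu_0/k$, delete it. Such steps cost at most $h\mu_0$ altogether.

Suppose there is no such cut. Since $\sum_iy_i\eta(C_i)\le\mu_0$, the cuts of price above $2h\mu_0$ have total weight at most $\Delta/(2h)$. By Lemma 2(a), the remaining cuts have weight at least $\Delta/(2h)$. Their prices fall in $J=\lceil\log_2(2k)\rceil$ fixed ranges $(p/2,p]$, where $p=2^{1-j}h\mu_0$ and $0\le j<J$. Choose a range whose cuts have weight at least $\Delta/(2hJ)$, and let $\mathcal I$ index these cuts. Then
$$\sum_{i\in\mathcal I}y_i\,\eta(C_i)\ge4\sigma,\qquad\text{where }\sigma=\frac p{16hJ}.\tag{6}$$

*Parts.* For each of the $J$ ranges we maintain a separate family of subgraphs $P=(V_P,E_P)$, called *parts*, with boundaries $Y_P\subseteq V_P\cap W$. The parts cover $V$, and their link sets partition the links of $H$. A node that lies in several parts is in the boundary of each. In particular, every node of $S$ lies in exactly one part. Initially the only part is $G$, with empty boundary. A link deleted from $H$ is removed from every family.

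Let $(L,R)$ be a separation of $H$ of order at most $z$. To *split* a part $P$ along it, replace $P$ by parts $P_1$ and $P_2$ on the node sets $V_P\cap L$ and $V_P\cap R$. The links of $P$ inside $L$ go to $P_1$, and the others go to $P_2$. With $Z'=V_P\cap L\cap R$, the new boundaries are $(Y_P\cap L)\cup Z'$ and $(Y_P\cap R)\cup Z'$. Splitting preserves the properties above. The old boundary size $b$ and the new sizes $b_1,b_2$ satisfy
$$b_1+b_2\le b+2z.\tag{7}$$

*Potentials.* A part is *small* if $|Y_P|\le2z+1$, and *large* otherwise. Define
$$\phi(P)=\begin{cases}\dim P,&P\text{ small},\\8h^2\,(|Y_P|-2z-1),&P\text{ large},\end{cases}\qquad\psi(P)=\big(\mu(E_P)-\sigma\big)^+.$$
A small part has $\phi(P)<4h^2$. Let $\phi$ and $\psi$ denote the sums over a family. Both are nonnegative, and neither increases when links are deleted. Initially $\phi=0$ and $\psi\le\mu_0$.

Now consider the family of the chosen range.

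*Case 1: for some $i\in\mathcal I$, the set $C_i$ contains a link of a part $P$ that contains neither $s$ nor $t$.*

Put $A=Y_P\cap L_i$, $B=Y_P\cap R_i$ and $j=|V_P\cap L_i\cap R_i|$. Restricting $q_i$ to $P$ shows that $\kappa_{P-C_i}(A,B)\le j$. We claim that
$$\kappa_P(A,B)>j.\tag{8}$$
Otherwise, take a separation $(L',R')$ of $P$ of order at most $j$ with $A\subseteq L'$ and $B\subseteq R'$. Then
$$q'=\big((L_i\setminus V_P)\cup L',\ (R_i\setminus V_P)\cup R'\big)$$
is an $s$–$t$ cut of order at most $|q_i|$. No link of $P$ crosses it. The ends of any other link lie in $(V\setminus V_P)\cup Y_P$, and such nodes remain on every side on which they lay before. Thus $C_{q'}\subseteq C_i\setminus E_P$, contradicting Lemma 2(c).

Delete $C_i$. If $P$ is small, then (8) and Lemma 3 show that $\phi$ decreases.

If $P$ is large, also split it along $q_i$. By (8), $|A|,|B|>j$. Hence $b_1=b-|B|+j$ and $b_2=b-|A|+j$ are both at most $b-1$. There are three possibilities:

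- Both new parts are large. By (7), $\phi(P_1)+\phi(P_2)\le\phi(P)-8h^2$.
- Exactly one is large. The sum is less than $\phi(P)-8h^2+4h^2$.
- Both are small. The sum is less than $8h^2\le\phi(P)$.

So in Case 1 the integer $\phi$ drops by at least $1$, and $\psi$ does not increase.

*Case 2: every $C_i$ with $i\in\mathcal I$ lies within the parts that contain $s$ or $t$.*

There are at most two such parts. By (6), one of them, say $P$, satisfies
$$\sum_{i\in\mathcal I}y_i\,\eta(C_i\cap E_P)\ge2\sigma.$$
The packing constraints then give $\mu(E_P)\ge2\sigma$. Choose a weighted median $m\in\mathcal I$, so that the terms with $i\le m$ and the terms with $i\ge m$ each add up to at least $\sigma$. Delete $C_m$ and split $P$ along $q_m$.

For $i\le m$, every link of $C_i$ has an end outside $R_i\supseteq R_m$, so it is not in $P_2$. The packing constraints give $\mu(E_{P_2})\le\mu(E_P)-\sigma$. In the same way, the cuts with $i\ge m$ give $\mu(E_{P_1})\le\mu(E_P)-\sigma$. Together with $\mu(E_{P_1})+\mu(E_{P_2})\le\mu(E_P)$, these imply
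$$\psi(P_1)+\psi(P_2)\le\mu(E_P)-2\sigma=\psi(P)-\sigma.$$

To bound the change in $\phi$, let $\bar\phi(b)=8h^2(b-2z-1)^+$. A part with boundary size $b$ has potential in $[\bar\phi(b),\bar\phi(b)+4h^2)$. By (7),
$$\bar\phi(b_1)+\bar\phi(b_2)\le\bar\phi(b+2z)\le\bar\phi(b)+16zh^2.$$
So in Case 2, $\psi$ drops by at least $\sigma$, and $\phi$ rises by at most $8h^2(2z+1)\le16h^3-1$.

*Total price.* In a given range, Case 2 occurs at most $\mu_0/\sigma$ times. Case 1 occurs at most $16h^3-1$ times as often. Each of these steps has price at most $p=16hJ\sigma$, so the range costs at most $256h^4J\mu_0$. The total price is at most
$$256h^4J^2\mu_0+h\mu_0\le\beta\mu_0.\qquad∎$$

### E. Proof of the Converse Part of Theorem 1

Let $\lambda\in\Lambda^*$. Suppose that two members of a class $c$ have $d_{U_c}(s,t)=\infty$. They are then separable in $G$ for $W=U_c$. Taking the two sides of the separation as bags, (3) gives $\lambda_c=0$. We discard such classes.

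For each remaining class, let $w_c=\min_\rho\sum_e\ell_ea_e(\rho)$ be the length of its shortest route. We prove that
$$\sum_c\lambda_cw_c\le\alpha\mu_0.\tag{9}$$

*A spanning tree inequality.* Let $S$ be any set of users, and let $W=U\setminus S$. For $D_c\subseteq S$, let $\mathrm{mst}_W(c)$ be the length of a minimum spanning tree on $D_c$ under $d_W$. Let $n_c(\theta)$ be the number of components of the graph on $D_c$ that joins the pairs with $d_W<\theta$. By Kruskal's algorithm,
$$\mathrm{mst}_W(c)=\int_0^\infty\big(n_c(\theta)-1\big)\,d\theta.$$

Take $F_\theta$ from Proposition 2 and apply Lemma 1 to $G-F_\theta$. Members from different components are separable, so they lie in different bags. No adhesion meets $D_c$. Hence $\nu(D_c)\ge n_c(\theta)$, while the right side of (3) is at most $\eta(F_\theta)$. Integrating (3) over $\theta$ gives
$$\sum_{c:\,D_c\subseteq S}\lambda_c\,\mathrm{mst}_W(c)\le\beta\mu_0.\tag{10}$$

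*Classes of protected users.* Let $S$ be the set of protected users. Then $W=U=U_c$ for these classes, and $w_c\le\mathrm{mst}_W(c)$. By (10), they contribute at most $\beta\mu_0$ to (9).

*Unicast classes with an exposed member.* We use the sampling idea of Chuzhoy and Khanna [26]. Put each user in $S$ independently with probability $1/h$.

For $D_c=\{s,t\}$, apply (5) in $G$ with $U_c$ in place of $W$. This gives a packing of value $d_{U_c}(s,t)\ge w_c$, and we may assume that its cuts have order at most $z$. Condition on $s,t\in S$, an event of probability $h^{-2}$. For each cut of the packing, $L\cap R$ avoids $S$ with probability at least $(1-1/h)^z\ge1/3$. The cuts for which this happens form a packing for $W=U\setminus S$. By (5),
$$\mathbb E\big[\mathbf 1\{D_c\subseteq S\}\,\mathrm{mst}_W(c)\big]\ge\frac{w_c}{3h^2}.$$
Taking expectations in (10), these classes contribute at most $3h^2\beta\mu_0$. This term is absent when all users are protected.

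*Broadcast classes.* Here $w_c$ is at most the length of a minimum spanning tree of $G$. Delete the links with $\ell_e\ge\theta$, and join the $n(\theta)$ resulting components into a coalition tree with empty adhesions. By (3),
$$\big(n(\theta)-1\big)\sum_{c:\,D_c=V}\lambda_c\le\eta(\{e:\ell_e\ge\theta\}).$$
Integrating over $\theta$ shows that these classes contribute at most $\mu_0$.

Adding the three contributions proves (9) for all positive lengths. By continuity, it holds for all nonnegative lengths.

Finally, suppose that $\lambda/\alpha\notin\Lambda_R(\eta)$. The load vectors of all mixtures of routes with rates $\lambda/\alpha$ form a compact convex set disjoint from $\{x:x\le\eta\}$. A separating hyperplane gives $\ell\ge0$ with
$$\frac1\alpha\sum_c\lambda_cw_c>\sum_e\eta_e\ell_e,$$
which contradicts (9). Hence $\Lambda^*\subseteq\alpha\,\Lambda_R(\eta)$. ∎
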